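\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\PD}{\mathrm{PD}}

\title{Energy-Tweedie for Imperfect Posteriors: Regret meets Score Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leban's Energy-Tweedie identity recovers the Stein score of a noisy marginal by differentiating a kernel scoring rule at the exact denoising posterior. We extend it to arbitrary posterior models, through sharp inequalities between the regret $\eps$ of the model under that rule and the squared error of the score. Nothing is assumed about the data distribution. Whenever the rule is proper, plugging the model into the identity gives error linear in the regret if and only if the noise potential is $C^2$, and some method has vanishing worst-case error if and only if the noise has finite Fisher information. For generalized Gaussian noise with exponent $\beta$ on $\R^d$, the worst-case plug-in error has order $\eps^{1-(2-\beta)/(d+\beta)}$ for $1\le\beta<2$ and is infinite for $\beta<1$. A two-point form of the identity, which reweights the model at nearby observations, does better. It attains the optimal order $\eps$ for $2-d\le\beta\le1$, which includes Laplace noise in every dimension. For $1<\beta<2$ it attains $\eps\log^{(\beta-1)(2-\beta)/\beta}(1/\eps)$, and no method can lower the exponent of this logarithm.
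\end{abstract}

\section{Introduction}

Gaussian denoising is tied to score estimation in two ways. Tweedie's formula turns the exact posterior mean into the exact score of the noisy marginal \citep{robbins,efron}. Moreover, the excess squared loss of \emph{any} denoiser equals, after rescaling, the squared error of the score it induces \citep{vincent}. The second fact is the one that justifies using a trained model.

The Energy-Tweedie identity \citep{leban} extends the first fact to Gibbs noise, with the full posterior in place of its mean and a kernel scoring rule in place of squared loss. It is a statement about the true posterior, and it does not say whether a model that scores almost as well yields almost the right Stein score. We answer this question. The identity becomes the zero-regret case of a family of inequalities, and for non-smooth noise its plug-in use turns out to be suboptimal. Our main result is Theorem~\ref{thm:main}, and Cor.~\ref{cor:table} collects the rates. The contributions are:
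\begin{itemize}[nosep,leftmargin=*]
\item \textbf{A general inequality.} We characterize the noise laws for which the plug-in error is linear in the regret, with the best constant, and those for which the regret controls the score at all (Thm.~\ref{thm:general}). This covers every noise law for which a proper rule satisfies the identity (Prop.~\ref{prop:rigid}).
\item \textbf{The exact plug-in rate.} For generalized Gaussian noise we find the worst-case order of the plug-in error (Thm.~\ref{thm:plug}), and give a bound whose constant is free of the dimension (Cor.~\ref{cor:highdim}).
\item \textbf{An optimal two-point estimate.} Reweighting the model at nearby observations improves on the plug-in rate. We prove lower bounds for all methods, which match up to constants for $\beta\le1$ and in the exponent of the logarithm for $1<\beta<2$ (Thm.~\ref{thm:main}).
\item \textbf{Mismatched priors.} We determine the pairs $(d,\beta)$ for which the Fisher divergence between two noisy marginals is at most a constant times the regret of using the wrong prior (Cor.~\ref{cor:mismatch}).
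\end{itemize}

\section{Background}\label{sec:background}

\subsection{Denoising and the Energy-Tweedie Identity}

Let $Y=X+U$ in $\R^d$. The law $p$ of $X$, called the prior, is an arbitrary Borel probability measure. The noise $U$ is independent of $X$ and has the Gibbs density $q=e^{-\psi}/Z$; in the notation of \citep{leban}, $\psi=c\,\mathcal E$. We always assume:
\begin{itemize}[nosep]
\item (A1) $\psi:\R^d\to[0,\infty)$ is continuous and even, $\psi(0)=0$, and $Z<\infty$;
\item (A2) $\psi\in W^{1,1}_{\rm loc}$ is differentiable almost everywhere, and $\EE|\nabla\psi(U)|<\infty$.
\end{itemize}
We set $\nabla\psi=0$ where $\psi$ is not differentiable. The noisy marginal is $m=p*q$, its \emph{Stein score} is $s_m=\nabla m/m$, and the denoising posterior is $P_y(dx)=q(y-x)p(dx)/m(y)$. The \emph{matched kernel score} is
\[
S(P,y)=\int\psi(y-x)\,P(dx)-\tfrac12\iint\psi(x-x')\,P(dx)P(dx').
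\]
The path derivative $\nabla^{\PD}_y$ acts on the second argument only. From $\nabla m=p*\nabla q$ one obtains the Energy-Tweedie identity \citep{leban}: for almost every $y$,
\begin{equation}\label{eq:et}
s_m(y)=-\nabla_y^{\PD}S(P_y,y)=-\int\nabla\psi(y-x)\,P_y(dx).
\end{equation}

\subsection{Scoring Rules and Regret}

For a finite signed measure $\mu$ of total mass zero, let $D(\mu)=-\iint\psi(x-x')\,\mu(dx)\mu(dx')$ be the generalized energy distance. Reporting $Q$ when $X\sim P$ raises the expected score by $\frac12D(Q-P)$. The rule $S$ is proper exactly when the following holds \citep{gneiting}:
\begin{itemize}[nosep]
\item (A3) $\psi$ is conditionally negative definite (CND), that is, $D(\mu)\ge0$ for all finitely supported $\mu$ of mass zero.
\end{itemize}
Under (A3), a \emph{model} is a Markov kernel $Q=(Q_y)_{y\in\R^d}$ with $\int\psi(y-x)Q_y(dx)<\infty$ for all $y$. The posterior is a model, because $\psi e^{-\psi}$ is bounded. The \emph{regret} (excess risk) of a model and the \emph{error} of a vector field $f$ are
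\[
R_p(Q)=\frac12\int D(Q_y-P_y)\,m(y)\,dy,\qquad \Err_p(f)=\int|f(y)-s_m(y)|^2\,m(y)\,dy .
\]
The error is infinite if $f$ is undefined on a set of positive measure.

\begin{definition}[Readouts and their worst-case error]
A \emph{readout} $\Phi$ assigns a measurable vector field $\Phi(Q)$ to each model, without access to $p$. It is a \emph{one-point} readout if $\Phi(Q)(y)$ depends only on $(Q_y,y)$. For $\eps>0$, put
\[
\Omega_\Phi(\eps)=\sup\{\Err_p(\Phi(Q)):\ p,Q\text{ with }R_p(Q)\le\eps\},\qquad \Omega_*(\eps)=\inf_\Phi\Omega_\Phi(\eps).
\]
\end{definition}
The readout proposed in \citep{leban} is the \emph{plug-in} $s_Q(y)=-\int\nabla\psi(y-x)Q_y(dx)$. We denote its worst-case error by $\Omega_{\rm plug}$.

\section{The Energy-Tweedie Inequality for Gibbs Noise}\label{sec:gibbs}

Eq.~\ref{eq:et} does not need (A3), but regret is only meaningful for a proper rule. We first check that no other proper rule could take the place of $S$.

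\begin{proposition}[Uniqueness of the Matched Rule]\label{prop:rigid}
Assume (A1)--(A2). Let $\tilde S$ be a proper scoring rule on finitely supported laws, with each $\tilde S(P,\cdot)$ continuous and in $W^{1,1}_{\rm loc}$. Suppose that $s_m(y)=-\nabla_y^{\PD}\tilde S(P_y,y)$, with classical derivatives, whenever $p$ is finitely supported and $\psi$ is differentiable on $y-\operatorname{supp}p$. Then (A3) holds and $\tilde S-S$ is constant.
\end{proposition}

We assume (A3) from now on. Write $\|v\|_\Lambda^2=v^\top\Lambda v$, and let $I(q)=\EE|\nabla\psi(U)|^2$ be the Fisher information of the noise.

\begin{theorem}[The Energy-Tweedie Inequality]\label{thm:general}
Assume (A1)--(A3).
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item Let $\Lambda\succ0$. The inequality
\begin{equation}\label{eq:linear}
\boxed{\ \EE\,\big\|s_m(Y)+\nabla_y^{\PD}S(Q_Y,Y)\big\|^2_{\Lambda^{-1}}\le 2R_p(Q)\ }
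\end{equation}
holds for all priors and models if and only if $\psi\in C^2$ and $\Lambda\succeq\nabla^2\psi(0)$.
\item If $I(q)<\infty$, then $\Omega_*(\eps)\to0$ as $\eps\downarrow0$. If $I(q)=\infty$, then $\Omega_*(\eps)=\infty$ for every $\eps>0$.
\end{enumerate}
\end{theorem}
Both results are proved in App.~\ref{app:gibbs}. The readout in (b) is the plug-in for $\psi$ with its high frequencies removed.

\subsection{Examples}

For Gaussian noise, $\psi(u)=\frac12\|u\|_{\Sigma^{-1}}^2$, and Eq.~\ref{eq:linear} with $\Lambda=\Sigma^{-1}$ is an equality, namely the denoising score matching identity \citep{vincent}. For Student-$t$ noise, $\psi(u)=c\log(1+\|u\|^2_{\Sigma^{-1}})$ with $c>d/2$, and we obtain
\[
\EE\|s_Q(Y)-s_m(Y)\|_\Sigma^2\le4c\,R_p(Q),
\]
where $4c$ is the best constant.

\paragraph{Generalized Gaussian}
Let $\psi(u)=\frac\lambda\beta\|u\|_{\Sigma^{-1}}^\beta$ with $0<\beta\le2$, so that $S$ is an energy score. The change of variables $u\mapsto(\lambda/\beta)^{1/\beta}\Sigma^{-1/2}u$ preserves the regret and replaces $|\cdot|^2$ by $(\beta/\lambda)^{2/\beta}\|\cdot\|_\Sigma^2$ in the error. We therefore take
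\[
\psi(u)=|u|^\beta .
\]
Then (A1)--(A3) hold, $\psi\in C^2$ only for $\beta=2$, and $I(q)<\infty$ if and only if $d+2\beta>2$. For this family, $c$, $C$ and the constants in $\asymp$ depend only on $(d,\beta)$ unless stated otherwise, and $C_\beta$ depends only on $\beta$. Rates refer to $\eps\downarrow0$.

\begin{theorem}[The Plug-in Rate]\label{thm:plug}
If $0<\beta<1$, then $\Omega_{\rm plug}(\eps)=\infty$ for all $\eps>0$. If $1\le\beta<2$, then for all $p$, $Q$ and $T>0$,
\begin{equation}\label{eq:plug}
\Err_p(s_Q)\le C_\beta\Big(T^{1-\beta/2}R_p(Q)+T^{1-\beta}\,\EE\, e^{-T|U|^2/4}\Big).
\end{equation}
In that range $\Omega_{\rm plug}(\eps)\asymp\eps^{1-\frac{2-\beta}{d+\beta}}$, and every one-point readout has $\Omega_\Phi(\eps)\ge c\,\eps^{1-\frac{2-\beta}{d+\beta}}$.
\end{theorem}
The proof is in App.~\ref{app:plug}. The loss comes from the singularity of $\nabla\psi(y-x)$ at $x=y$. Near that point a model can move mass at little cost in regret and with a large effect on $s_Q(y)$.

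\section{The Two-Point Energy-Tweedie Inequality}\label{sec:two}

By Bayes' rule, the posterior at any \emph{anchor} $z$ determines the posterior at $y$:
\[
P_y=P_{z\to y},\qquad\text{where}\quad P_{z\to y}(dx)\ \propto\ \frac{q(y-x)}{q(z-x)}\,P_z(dx).
\]
The normalizing constant is $m(y)/m(z)$. Hence, for every $z$ and almost every $y$,
\begin{equation}\label{eq:two}
s_m(y)=-\nabla_y^{\PD}S(P_{z\to y},y)=\nabla_y\log\int\frac{q(y-x)}{q(z-x)}\,P_z(dx).
\end{equation}
For the true posterior this is only a rewriting of Eq.~\ref{eq:et}. For a model it gives a different estimate at each anchor, and we average these. The point is that a single law $Q_z$ now serves a whole ball of observations $y$, and it cannot concentrate its errors at the singularity for all of them.

Fix a smooth $\chi:\R^d\to[0,1]$ equal to $1$ on the unit ball $B_1$ and to $0$ outside $B_2$. The radius $r$ of the ball of anchors and a truncation level $L$ are
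\begin{equation}\label{eq:rL}
r=1,\ L=\infty\quad\text{if }\beta\le1;\qquad\qquad r=L^{1-\beta},\ 4\le L<\infty\quad\text{if }1<\beta<2 .
\end{equation}
Define the likelihood ratio, its truncation (with $W_h=w_h$ if $L=\infty$), and the model average by
\[
w_h(u)=\frac{q(u+h)}{q(u)},\qquad W_h(u)=1+\chi(u/L)\big(w_h(u)-1\big),\qquad M_z^Q(h)=\int W_h(z-x)\,Q_z(dx).
\]
Let $\EE_h$ denote the average over $h$ uniform on $B_r$. The \emph{two-point readout} is
\begin{equation}\label{eq:readout}
\tilde s_Q(y)=\EE_h\Big[\nabla_h\log M_z^Q(h)\big|_{z=y-h}\Big].
\end{equation}

\begin{theorem}[The Two-Point Energy-Tweedie Inequality]\label{thm:main}
Let $\psi(u)=|u|^\beta$ with $0<\beta<2$. The following hold for every prior $p$ and every model $Q$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $2-d\le\beta\le1$, then
\[
\boxed{\ \Err_p(\tilde s_Q)\le C\,R_p(Q)\ }
\]
and $\Omega_*(\eps)\asymp\eps$.
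\item If $d=1$ and $\frac12<\beta<1$, then $\Err_p(\tilde s_Q)\le C\big(R_p(Q)+R_p(Q)^{2-1/\beta}\big)$, and $\Omega_*(\eps)\asymp\eps^{2-1/\beta}$.
\item If $1<\beta<2$, then for every $L\ge4$,
\[
\boxed{\ \Err_p(\tilde s_Q)\le C\Big(L^{(\beta-1)(2-\beta)}R_p(Q)+e^{-L^\beta/2}\Big).\ }
\]
Moreover, with $\gamma=(\beta-1)(2-\beta)/\beta$, for every $\eta>0$ and all sufficiently small $\eps$,
\[
\eps\log^{\gamma-\eta}(1/\eps)\ \le\ \Omega_*(\eps)\ \le\ C\,\eps\log^{\gamma}(1/\eps).
\]
The upper bound is attained by $\tilde s_Q$ with $L=(2\log(1/\eps))^{1/\beta}$.
\end{enumerate}
\end{theorem}
The proof is in App.~\ref{app:two}. Its main step is a gain of regularity. The energy distance controls $Q_z-P_z$ in the Sobolev space $H^{-\tau}$, where $\tau=(d+\beta)/2$. Convolution with $q$ gains $2\tau$ derivatives, so $M_z^Q-M_z^P$ is locally controlled in $H^\tau$. This bounds its gradient in $L^2$ as soon as $d+\beta\ge2$. The logarithm in (c) comes from the tails: when $\beta>1$, prior mass at distance $L$ can make the posterior forget a nearby cluster over a distance of roughly $L^{1-\beta}$.

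\begin{corollary}[The generalized Gaussian rates]\label{cor:table}
The worst-case squared score error at regret $\eps$ has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
Noise & Plug-in, $\Omega_{\rm plug}(\eps)$ & Best readout, $\Omega_*(\eps)$\\
\midrule
$\beta=2$ (Gaussian) & $\eps$ & $\eps$\\
$1<\beta<2$ & $\eps^{1-(2-\beta)/(d+\beta)}$ & $\eps\log^{\gamma+o(1)}(1/\eps)$\\
$\beta=1$ (Laplace) & $\eps^{d/(d+1)}$ & $\eps$\\
$\beta<1$, $d\ge2$ & $\infty$ & $\eps$\\
$\frac12<\beta<1$, $d=1$ & $\infty$ & $\eps^{2-1/\beta}$\\
$\beta\le\frac12$, $d=1$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
This combines Thms.~\ref{thm:general}, \ref{thm:plug} and~\ref{thm:main}. The lower bound for $\beta=2$ is included in App.~\ref{app:lower}.

\section{Applications and Consequences}\label{sec:apps}

We continue with $\psi(u)=|u|^\beta$. Proofs for this section are in App.~\ref{app:apps}.

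\subsection{Score Estimation}

The two-point readout needs only samples from the model. For $L=\infty$, one draws $h$ and then $X^{(i)}\sim Q_{y-h}$, averages $-\nabla\psi(y-X^{(i)})$ with weights proportional to $q(y-X^{(i)})/q(y-h-X^{(i)})$, and averages the result over $h$.

The constants in Thm.~\ref{thm:main} depend on $d$. In high dimension the noise rarely comes near the singularity, and the plug-in already satisfies a nearly linear bound. The natural units are $I(q)$ for the error and $d$ for the regret, since $\EE\psi(U)=d/\beta$.

\begin{corollary}[High dimension]\label{cor:highdim}
Let $1\le\beta<2$ and $0<\theta\le\frac12$. If $R_p(Q)\le\theta d$, then
\[
\Err_p(s_Q)/I(q)\le C_\beta\big(\theta\log^{1-\beta/2}(1/\theta)+e^{-d/11}\big).
\]
\end{corollary}

\subsection{Mismatched Priors}

\begin{corollary}\label{cor:mismatch}
Let $0<\beta\le2$, and let $m'$ and $P'$ be the marginal and posterior of a second prior $p'$. There is $C<\infty$ such that
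\[
\int|\nabla\log m-\nabla\log m'|^2\,m\ \le\ C\,R_p(P')\qquad\text{for all }p,p'
\]
if and only if $\beta=2$ or $2-d\le\beta\le1$.
\end{corollary}
Thus the inequality holds for Laplace noise and for Gaussian noise, and fails for every exponent strictly between them.

\subsection{The Choice of Training Loss}

All strictly proper rules identify the exact posterior, as noted in \citep{leban}, but they are not interchangeable at positive regret. Suppose the model is trained with the energy score of exponent $0<\beta'<2\beta-2$. Take $p=\delta_0$ and $Q_y=(1-t)\delta_0+t\delta_{\ell e_1}$, where $t=\ell^{-a}$ and $\beta'/2<a<\beta-1$. As $\ell\to\infty$, the training regret $t^2\ell^{\beta'}$ tends to zero, whereas $|s_Q(y)-s_m(y)|\sim\beta t\ell^{\beta-1}\to\infty$ for every $y$. In particular, the ordinary energy score ($\beta'=1$) gives no worst-case guarantee for the plug-in when $\beta>3/2$.

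\section{Related Work}

The closest work is \citet{leban}, which proves Eq.~\ref{eq:et} and proposes the plug-in. Its error decomposition isolates the bias of the learned posterior without bounding it. For Gaussian noise that bias is given exactly by \citet{vincent}, and \citet{verdu} studies mismatched priors. Other extensions of Tweedie's formula \citep{raphan,torres,tang} are exact identities for the true law. \citet{debortoli} learn Gaussian denoising posteriors with scoring rules and recover the usual diffusion loss as a limit.

Recent work bounds the regret of conditional models trained with energy scores \citep{huang,chen,chai,kunkel}, which is the kind of quantity our inequalities take as input. \citet{chai} also derive rates for moments, densities and scores of the conditional law, and \citet{gerber} bound total variation by a power of the energy distance for smooth densities. Our target is the score of the conditioning variable $Y$, and both the prior and the model may be singular. The function $\Omega_\Phi$ is a surrogate regret bound in the sense of \citep{steinwart,bao}. For a different characterization of kernel scores, by symmetry of the divergence, see \citet{waghmare}.

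Several of our tools are classical. The sufficiency half of Thm.~\ref{thm:general}(a) is a form of the derivative reproducing property \citep{zhou}. Part (b) adapts Wiener's argument on functions with nonnegative Fourier coefficients \citep{shapiro}. Reweighting samples to estimate a ratio of normalizing constants, as in Eq.~\ref{eq:two}, is standard \citep{geyer}, and so is the reduction of lower bounds to two hypotheses \citep{donoho}.

\section{Discussion}

Small regret under the matched rule guarantees an accurate score exactly when the noise has finite Fisher information. For $C^2$ potentials it is enough to plug the model into the Energy-Tweedie identity. For generalized Gaussian noise with $\beta<2$, the best worst-case order requires consulting the model at more than one observation.

Some questions remain. In Thm.~\ref{thm:main}(c) we determine the exponent of the logarithm, but not lower-order factors such as powers of $\log\log(1/\eps)$. We have not tracked how the constants of that theorem depend on $d$. Our bounds concern exact expectations under the model, so Monte Carlo error must be added in practice. Finally, the lower bounds are worst-case statements, and smooth priors and models may behave better.

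\appendix
\section{Appendix}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\pi_y,\ \kappa_y$ & Laws of the residual $y-X$ under $P_y$ and under $Q_y$.\\
$\mu_y$ & The difference $\kappa_y-\pi_y$, so that $D(\mu_y)=D(Q_y-P_y)$.\\
$\mu$ & A difference of two probability measures, each integrating $\psi$.\\
$\hat\mu(\omega)$ & The Fourier transform $\int e^{-i\omega\cdot u}\mu(du)$.\\
$B_r,\ e_i,\ \delta_x$ & Centered ball of radius $r$, coordinate vector, point mass.\\
$H^s,\ \dot H^s$ & Sobolev spaces with Fourier weights $(1+|\omega|)^{2s}$ and $|\omega|^{2s}$.\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Preliminaries for Section~\ref{sec:background}}

Since $Y-X=U$, every measurable $f\ge0$ satisfies
\begin{equation}\label{eq:resid}
\int\Big(\int f\,d\pi_y\Big)m(y)\,dy=\EE f(U).
\end{equation}
If $\varphi$ is continuous, even and CND with $\varphi(0)=0$, then $\sqrt\varphi$ is subadditive, and the L\'evy--Khinchin formula \citep{berg} gives
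\begin{equation}\label{eq:LK}
\varphi(u)=\tfrac12u^\top Au+\int(1-\cos\omega\cdot u)\,\nu(d\omega).
\end{equation}
Here $A\succeq0$, and $\nu$ is a symmetric measure on $\R^d\setminus\{0\}$ that integrates $\min(1,|\omega|^2)$. Let $D_\varphi$ be defined like $D$, with $\varphi$ in place of $\psi$. When $\varphi\le\psi$, Fubini's theorem yields
\begin{equation}\label{eq:spectral}
D_\varphi(\mu)=\Big|\int A^{1/2}u\,\mu(du)\Big|^2+\int|\hat\mu|^2\,d\nu .
\end{equation}
In particular $D^{1/2}$ is a seminorm on measures of mass zero. Also $D(\delta_x-\delta_{x'})=2\psi(x-x')$.

\begin{lemma}\label{lem:smooth}
Let $\varphi\le\psi$ be as in Eq.~\ref{eq:LK}. If $\varphi(u)\le\frac12\|u\|_\Lambda^2$ near $0$, then $\varphi\in C^2$ and $\nabla^2\varphi(0)\preceq\Lambda$. If $\varphi\in C^2$, then its Hessian is bounded, and for every $v\in\R^d$,
\[
\Big(v\cdot\int\nabla\varphi\,d\mu\Big)^2\le \big(v^\top\nabla^2\varphi(0)\,v\big)\,D_\varphi(\mu).
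\]
\end{lemma}
\begin{proof}
Fatou's lemma gives $v^\top Av+\int(v\cdot\omega)^2d\nu\le\liminf_{t\to0}2\varphi(tv)/t^2$. So $H=A+\int\omega\omega^\top d\nu$ is finite under either hypothesis, and $H\preceq\Lambda$ under the first. By dominated convergence $\varphi\in C^2$, its Hessian is bounded and equals $H$ at $0$, and $\nabla\varphi(u)=Au+\int\omega\sin(\omega\cdot u)\,d\nu$. Since $\sin^2\le2(1-\cos)$, we have $\int|v\cdot\omega||\sin\omega\cdot u|\,d\nu\le(2\varphi(u)\,v^\top Hv)^{1/2}$. Fubini's theorem therefore applies:
\[
v\cdot\int\nabla\varphi\,d\mu=A^{1/2}v\cdot\int A^{1/2}u\,\mu(du)-\int(v\cdot\omega)\operatorname{Im}\hat\mu(\omega)\,d\nu .
\]
Now use Cauchy--Schwarz and Eq.~\ref{eq:spectral}.
\end{proof}

For lower bounds we use the following observation. Let priors $p_0,p_1$ have marginals $m_0,m_1$ and scores $s_0,s_1$. If $R_{p_i}(Q^i)\le\eps$ for $i=0,1$, and $\Phi(Q^0)=\Phi(Q^1)$ on a set $E$, then
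\begin{equation}\label{eq:lecam}
\Omega_\Phi(\eps)\ge\frac14\int_E|s_0-s_1|^2\min(m_0,m_1).
\end{equation}
Indeed, $|f-s_0|^2+|f-s_1|^2\ge\frac12|s_0-s_1|^2$ for every $f$. If $Q^0=Q^1$, the bound applies to every readout, hence to $\Omega_*$.

\subsection{Proofs of Section~\ref{sec:gibbs}}\label{app:gibbs}

\subsubsection{Proof of Proposition~\ref{prop:rigid}}

Fix a finitely supported $P$. For almost every $y$, $\psi$ is differentiable on $y-\operatorname{supp}P$. The prior $p(dx)\propto P(dx)/q(y-x)$ has $P_y=P$, so the hypothesis gives $\nabla_y\tilde S(P,y)=\int\nabla\psi(y-x)P(dx)$. Thus $\tilde S(P,\cdot)-S(P,\cdot)$ is a continuous $W^{1,1}_{\rm loc}$ function whose gradient vanishes almost everywhere, and it equals a constant $a(P)$.

Propriety says that $\frac12D(P-P')+a(P)-a(P')\ge0$ for all $P,P'$. Exchanging the two laws gives $|a(P)-a(P')|\le\frac12D(P-P')$. Hence $D\ge0$, which is (A3). Cutting the segment from $P$ to $P'$ into $n$ equal pieces gives $|a(P)-a(P')|\le D(P-P')/(2n)$, so $a$ is constant. \qed

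\subsubsection{Proof of Theorem~\ref{thm:general}}

\paragraph{Part (a).}
We have $s_m(y)-s_Q(y)=\int\nabla\psi\,d\mu_y$. For sufficiency, apply Lemma~\ref{lem:smooth} with $v=\Lambda^{-1}(s_m(y)-s_Q(y))$. This gives $\|s_m(y)-s_Q(y)\|^2_{\Lambda^{-1}}\le D(\mu_y)$, which we integrate against $m$.

For necessity, take $p=\delta_0$ and a bounded Borel set $E$. Let $Q_y=\delta_{2y}$ on $E$ and $Q_y=\delta_0$ elsewhere. On $E$ we have $s_Q-s_m=2\nabla\psi$ and $D(\mu_y)=2\psi(2y)\le8\psi(y)$, and both vanish off $E$. As $E$ is arbitrary, Eq.~\ref{eq:linear} forces $\|\nabla\psi\|_{\Lambda^{-1}}^2\le2\psi$ almost everywhere. For $t>0$, the weak gradient of $\sqrt{2\psi+t}$ then has $\Lambda^{-1}$-norm at most one, so this function is $1$-Lipschitz for $\|\cdot\|_\Lambda$. Letting $t\downarrow0$ gives $\psi(u)\le\frac12\|u\|_\Lambda^2$, and Lemma~\ref{lem:smooth} concludes.

\paragraph{Part (b).}
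Clearly $I(q)<\infty$ implies $\nabla\psi\in L^2_{\rm loc}$. It is therefore enough to prove two implications.

\emph{If $\nabla\psi\in L^2_{\rm loc}$, then $I(q)<\infty$ and $\Omega_*(\eps)\to0$.} For $N\ge1$, obtain $\psi_N$ from the representation~\eqref{eq:LK} of $\psi$ by restricting $\nu$ to $|\omega|\le N$. Then $\psi_N\in C^2$, $D_{\psi_N}\le D$, and
\[
\psi-\psi_N=\phi_N(0)-\phi_N,\qquad\phi_N(u)=\int_{|\omega|>N}e^{i\omega\cdot u}\,\nu(d\omega).
\]
Choose $k\in C_c^\infty$ with $\hat k\ge0$ and $k\ge1$ on $B_1$, for instance the convolution square of a large even bump. The Fourier transform of $k(\cdot-a)\phi_N$ is bounded in modulus by
\[
g_N(\xi)=\int_{|\omega|>N}\hat k(\xi-\omega)\,\nu(d\omega),
\]
with equality for $a=0$. We have $g_N\le g_1$ and $g_N\to0$ pointwise. Also $(1+|\xi|)g_1\in L^2$, because $k\phi_1\in H^1$. Dominated convergence gives $\sup_a\|k(\cdot-a)\phi_N\|_{H^1}\to0$, and therefore
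\[
b_N:=\sup_a\int_{a+B_1}|\nabla\phi_N|^2\quad\text{is finite and tends to }0 .
\]
The Hessian of $\psi_1$ and the difference $\psi-\psi_1$ are bounded. So $q(u+h)\ge c\,q(u)e^{-h\cdot\nabla\psi_1(u)}$ for $|h|\le1$, with $c$ depending on $\psi$. Integrating over $h\in B_1$ and using $\cosh t\ge1+t^2/2$, we get
\[
\big(1+|\nabla\psi_1(u)|^2\big)\,q(u)\le C\int_{u+B_1}q .
\]
By Fubini's theorem, $\EE|\nabla\psi_1(U)|^2<\infty$ and $\EE|\nabla\phi_N(U)|^2\le Cb_N$. In particular $I(q)<\infty$.

Now consider the readout $\Phi_N(Q)(y)=-\int\nabla\psi_N\,d\kappa_y$. Then $s_m(y)-\Phi_N(Q)(y)=\int\nabla\psi_N\,d\mu_y+\int\nabla\phi_N\,d\pi_y$. Lemma~\ref{lem:smooth}, Jensen's inequality and Eq.~\ref{eq:resid} give
\[
\Omega_{\Phi_N}(\eps)\le4\|\nabla^2\psi_N(0)\|_{\rm op}\,\eps+Cb_N .
\]
Let $\eps\to0$ and then $N\to\infty$.

\emph{If $\Omega_*(\eps)<\infty$ for some $\eps>0$, then $\nabla\psi\in L^2_{\rm loc}$.} The model $Q_y\equiv\delta_0$ has regret $\psi(a)$ under the prior $\delta_a$, which is at most $\eps$ for all $a$ in some ball $B_t$. So there is a single field $f$ for which $\int|f+\nabla\psi(\cdot-a)|^2q(\cdot-a)$ is bounded over $a\in B_t$. Since $q$ is locally bounded below, $\nabla\psi-\nabla\psi(\cdot-a)$ is bounded in $L^2(K)$ over $a\in B_t$, for each compact $K$. Average over $a$ with a smooth probability density $k_t$ supported in $B_t$. This gives $\nabla\psi-k_t*\nabla\psi\in L^2(K)$, and $k_t*\nabla\psi$ is continuous. \qed

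\subsubsection{Proof of Theorem~\ref{thm:plug}}\label{app:plug}

\paragraph{The case $\beta<1$.}
Take $p=\delta_0$ and $Q_y=(1-t)\delta_0+t\delta_{y-a}$ with $0<|a|\le1$. The regret is $t^2\EE|U-a|^\beta\le Ct^2$, so we can fix $t>0$ making it at most $\eps$ for all such $a$. The error is $t^2\EE|\nabla\psi(a)-\nabla\psi(U)|^2$, which tends to infinity as $a\to0$ by Fatou's lemma.

\paragraph{Upper bound for $1\le\beta<2$.}
Write $|u|^\beta=c_\beta\int_0^\infty(1-e^{-t|u|^2})t^{-1-\beta/2}dt$, and let $\varphi$ be the part of this integral with $t\le T$. Both $\varphi$ and $\psi-\varphi$ are CND, and $\varphi\in C^2$ with $\nabla^2\varphi(0)=C_\beta T^{1-\beta/2}I_d$. By Lemma~\ref{lem:smooth},
\[
\Big|\int\nabla\varphi\,d\mu_y\Big|\le C_\beta T^{1/2-\beta/4}D(\mu_y)^{1/2}.
\]
The gradient of the remainder is zero at $u=0$ by convention. Elsewhere, since $\beta\ge1$,
\[
|\nabla(\psi-\varphi)(u)|=2c_\beta|u|\int_T^\infty e^{-t|u|^2}t^{-\beta/2}dt\le C_\beta|u|^{\beta-1}e^{-T|u|^2/2}\le C_\beta T^{(1-\beta)/2}e^{-T|u|^2/4}.
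\]
Put $K_t=\iint e^{-t|u-u'|^2}\mu_y(du)\mu_y(du')$. Cauchy--Schwarz for the Gaussian kernel gives $(\int e^{-t|u|^2}d\mu_y)^2\le K_t$. Since $D(\mu_y)=c_\beta\int_0^\infty K_t\,t^{-1-\beta/2}dt$, some $t\in[T/8,T/4]$ has $K_t\le C_\beta T^{\beta/2}D(\mu_y)$. For this $t$,
\[
\int e^{-T|u|^2/4}\,d(\kappa_y+\pi_y)\le\int e^{-t|u|^2}d(2\pi_y+\mu_y)\le2\int e^{-T|u|^2/8}d\pi_y+C_\beta T^{\beta/4}D(\mu_y)^{1/2}.
\]
Altogether,
\[
|s_Q(y)-s_m(y)|\le C_\beta T^{1/2-\beta/4}D(\mu_y)^{1/2}+C_\beta T^{(1-\beta)/2}\int e^{-T|u|^2/8}d\pi_y .
\]
Squaring, and then using Jensen's inequality and Eq.~\ref{eq:resid}, proves Eq.~\ref{eq:plug}. As $q$ is bounded, $\EE e^{-T|U|^2/4}\le CT^{-d/2}$. The choice $T=\eps^{-2/(d+\beta)}$ gives the stated rate.

\paragraph{Lower bound for $1\le\beta<2$.}
Let $p_0=\delta_0$ and $p_1=\delta_{\ell e_1}$ with $0<\ell\le1$. By homogeneity, for every $\beta\in(0,2)$,
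\begin{equation}\label{eq:shift}
\int_{B_\ell}|s_0-s_1|^2\min(m_0,m_1)\ge c\,\ell^{d+2\beta-2}\int_{B_1}|\nabla\psi(t)-\nabla\psi(t-e_1)|^2dt\ge c\,\ell^{d+2\beta-2}.
\end{equation}
Take $Q^0_y\equiv\delta_0$. Take $Q^1_y=\delta_0$ on $B_\ell$ and $Q_y^1=\delta_{\ell e_1}$ elsewhere. Then $R_{p_0}(Q^0)=0$ and $R_{p_1}(Q^1)\le C\ell^{d+\beta}$. A one-point readout returns the same field on $B_\ell$ for both models. Apply Eq.~\ref{eq:lecam} with $C\ell^{d+\beta}=\eps$. \qed

\subsection{Proofs of Section~\ref{sec:two}}\label{app:two}

Let $\psi(u)=|u|^\beta$ with $0<\beta<2$ and $d+2\beta>2$, and put $\tau=(d+\beta)/2$. Here Eq.~\ref{eq:spectral} reads $D(\mu)=c\int|\hat\mu(\omega)|^2|\omega|^{-2\tau}d\omega$ \citep{szekely}. We use three standard facts about Sobolev spaces \citep{bcd}:
\begin{itemize}[nosep]
\item $\|fg\|_{H^\tau}\le C\|f\|_{H^\tau}\|g\|_{H^\tau}$, because $\tau>d/2$;
\item $|f(h)-f(0)|\le C|h|^{\beta/2}\|f\|_{H^\tau}$, because $\tau-d/2=\beta/2\in(0,1)$;
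\item $H^s$ embeds in $L^{2d/(d-2s)}$ for $0\le s<d/2$.
\end{itemize}

\subsubsection{Three Lemmas}

\begin{lemma}\label{lem:test}
\textnormal{(i)} For $f\in H^\tau$, we have $|\int f\,d\mu|\le C\|f\|_{\dot H^\tau}D(\mu)^{1/2}$.

\noindent\textnormal{(ii)} Let $f$ be smooth and vanish on $B_1$, with $|\nabla^jf(u)|\le K_j|u|^{\beta-1-j}$ for all $j\ge0$. Then $|\int f\,d\mu|\le CD(\mu)^{1/2}$, where $C$ depends only on $d$, $\beta$ and the $K_j$.
\end{lemma}
\begin{proof}
(i) Since $\hat f\in L^1$, we have $\int f\,d\mu=(2\pi)^{-d}\int\hat f\,\overline{\hat\mu}$. Apply Cauchy--Schwarz.

(ii) Let $\vartheta(u)=\chi(u)-\chi(2u)$ and $f_\ell=\vartheta(\cdot/\ell)f$. Then $f=\sum_\ell f_\ell$ over $\ell=1,2,4,\dots$, and the partial sums are dominated by the $|\mu|$-integrable function $|f|$. The functions $\ell^{1-\beta}f_\ell(\ell\,\cdot)$ are supported in a fixed annulus and have uniformly bounded derivatives of each order. By scaling, $\|f_\ell\|_{\dot H^\tau}\le C\ell^{\beta-1+d/2-\tau}=C\ell^{\beta/2-1}$. This is summable because $\beta<2$, so (i) concludes.
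\end{proof}

\begin{lemma}\label{lem:decay}
If $\zeta\in C_c^\infty$ and $F=\zeta e^{\pm\psi}$, then $|\hat F(\omega)|\le C_\zeta(1+|\omega|)^{-2\tau}$. In particular $F\in H^\tau$.
\end{lemma}
\begin{proof}
The transform of $\zeta$ decays rapidly. The function $F_0=F-\zeta$ has compact support and satisfies $|\nabla^jF_0(u)|\le C_j|u|^{\beta-j}$ for all $j\ge0$. Decompose it into the pieces $\vartheta(\cdot/\ell)F_0$ over dyadic $\ell\le C$. After rescaling as in the previous proof, the transform of each piece is at most $C\ell^{d+\beta}(1+\ell|\omega|)^{-d-2}$. Since $\beta<2$, the sum is at most $C(1+|\omega|)^{-d-\beta}$. The last claim follows from $2\tau>d$.
\end{proof}

With $(r,L)$ as in Eq.~\ref{eq:rL}, we have for all $u$ and all $h\in B_r$, uniformly in $L$,
\begin{equation}\label{eq:W}
c_0\le W_h(u)\le C,\qquad \EE_h|\nabla_hW_h(u)|^2\le Cr^{-2},\qquad\text{and}\quad |\nabla_hW_h(u)|\le C/r\ \text{ if }\beta>1 .
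\end{equation}
To see this, note that $\nabla_hW_h(u)=-\chi(u/L)w_h(u)\nabla\psi(u+h)$. If $\beta\le1$, then $|\psi(u+h)-\psi(u)|\le1$, and $\int_{B_1}|u+h|^{2\beta-2}dh\le C$ because $d+2\beta>2$. If $\beta>1$, then $|\nabla\psi|\le C/r$ on $B_{2L+1}$, so $|\log w_h|\le C$ on $B_{2L}$.

It follows that $M_z^Q\in H^1(B_r)$, with gradient $\int\nabla_hW_h\,d\kappa_z$. For every $z$ this integral converges absolutely for almost every $h$, and it is jointly measurable in $(z,h)$. This is the version used in Eq.~\ref{eq:readout}, which is then defined for almost every $y$ by Fubini's theorem.

\begin{lemma}[Gain of regularity]\label{lem:key}
Let $\Delta(h)=\int W_h\,d\mu$ and $D=D(\mu)$. Uniformly in $L$, we have $\sup_{B_r}|\Delta|^2\le Cr^\beta D$ and
\[
\EE_h|\nabla\Delta(h)|^2\le
\begin{cases}Cr^{\beta-2}D,& d+\beta\ge2,\\ C(D+D^{2-1/\beta}),& d=1,\ \frac12<\beta<1.\end{cases}
\]
\end{lemma}
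\begin{proof}
We may assume $D>0$, since otherwise $\mu=0$. Let $\zeta=\chi(\cdot/2)$ and split $\Delta=G+G_{\rm far}$, where $G(h)=\int\zeta W_h\,d\mu$ and $G_{\rm far}(h)=\int(1-\zeta)W_h\,d\mu$.

\emph{The far part.} Let $2\le|u|\le2L$ and $|h|\le r$. In both cases of Eq.~\ref{eq:rL} we have $r|u|^{\beta-1}\le C$. The mean value theorem then gives, for all $j\ge0$,
\[
\big|\nabla_u^j\big(\psi(u)-\psi(u+h)\big)\big|\le C_j\,r|u|^{\beta-1-j}\le C_j|u|^{-j}.
\]
Hence $|\nabla_u^jw_h(u)|\le C_j|u|^{-j}$ in this region. The cutoffs $1-\zeta$ and $\chi(\cdot/L)$ satisfy the same bounds. So each component of $(1-\zeta)\nabla_hW_h$ satisfies the hypothesis of Lemma~\ref{lem:test}(ii), uniformly in $h$ and $L$. Differentiating under the integral, we obtain
\begin{equation}\label{eq:far}
\sup_{B_r}|\nabla G_{\rm far}|\le CD^{1/2}.
\end{equation}

\emph{The near part.} Since $L\ge4$, we have $\zeta W_h=\zeta w_h$. So for $|h|\le1$,
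\[
G(h)=\int F(u+h)\,\tilde\mu(du),\qquad F=\chi(\cdot/5)\,e^{-\psi},\qquad\tilde\mu=\zeta e^{\psi}\mu .
\]
Extend $G$ to $\R^d$ by this formula. By Lemma~\ref{lem:test}(i), Lemma~\ref{lem:decay} and the product estimate,
\[
\Big|\int f\,d\tilde\mu\Big|\le C\|f\zeta e^\psi\|_{H^\tau}D^{1/2}\le C\|f\|_{H^\tau}D^{1/2}\qquad\text{for all }f\in H^\tau .
\]
Thus $\|\tilde\mu\|_{H^{-\tau}}\le CD^{1/2}$. Lemma~\ref{lem:decay} also gives $|\hat G|=|\hat F||\hat{\tilde\mu}|\le C(1+|\omega|)^{-2\tau}|\hat{\tilde\mu}|$, and hence
\begin{equation}\label{eq:near}
\|G\|_{H^\tau}\le CD^{1/2}.
\end{equation}

\emph{Conclusion.} As $W_0=1$, we have $\Delta(0)=0$. Eqs.~\ref{eq:far} and~\ref{eq:near} then give $|\Delta|\le C(r+r^{\beta/2})D^{1/2}$ on $B_r$, which is the first claim because $r\le1$. For the second claim, by Eq.~\ref{eq:far} it suffices to treat $G$.

If $d+\beta\ge2$, then $0\le\tau-1<d/2$, so $H^{\tau-1}$ embeds in $L^b$ with $b=2d/(2-\beta)\ge2$. Therefore
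\[
\EE_h|\nabla G|^2\le\big(\EE_h|\nabla G|^b\big)^{2/b}\le Cr^{-2d/b}\|G\|^2_{H^\tau}\le Cr^{\beta-2}D .
\]
If $d=1$ and $\frac12<\beta<1$, we also use $|\hat{\tilde\mu}|\le C$. Splitting at frequency $N\ge1$,
\[
\|G'\|_{L^2}^2\le C\int(1+|\omega|)^{-2\beta}|\hat{\tilde\mu}|^2d\omega\le C\big(N^{1-\beta}D+N^{1-2\beta}\big).
\]
Take $N=\max(1,D^{-1/\beta})$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}: Upper Bounds}

As functions of $(z,h)$, define
\[
a=\nabla\log M_z^Q(h),\qquad b=\nabla\log M_z^P(h),\qquad M=\int w_h\,d\pi_z=\frac{m(z+h)}{m(z)},\qquad s=s_m(z+h)=\nabla_h\log M .
\]
Jensen's inequality and the substitution $y=z+h$ give
\begin{equation}\label{eq:jensen}
\Err_p(\tilde s_Q)\le\int\EE_h\big[M|a-s|^2\big]\,m(z)\,dz .
\end{equation}
Let $\Delta=M_z^Q-M_z^P=\int W_h\,d\mu_z$. Then
\[
a-b=\frac{\nabla\Delta}{M_z^Q}-\frac{\Delta\,\nabla M_z^P}{M_z^QM_z^P}.
\]
By Eq.~\ref{eq:W}, the denominators are bounded below and $\EE_h|\nabla M_z^P|^2\le Cr^{-2}$. Thus
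\[
\EE_h|a-b|^2\le C\,\EE_h|\nabla\Delta|^2+Cr^{-2}\sup_{B_r}|\Delta|^2 .
\]
Apply Lemma~\ref{lem:key} and integrate in $z$, using the concavity of $t^{2-1/\beta}$ in case (b). With $R=R_p(Q)$,
\begin{equation}\label{eq:ab}
\int\EE_h|a-b|^2\,m(z)\,dz\le\begin{cases}Cr^{\beta-2}R&\text{in cases (a) and (c)},\\ C(R+R^{2-1/\beta})&\text{in case (b)}.\end{cases}
\end{equation}

\paragraph{Cases (a) and (b).}
Here $r=1$ and $L=\infty$, so $M=M_z^P\le C$ and $s=b$. The bounds follow from Eqs.~\ref{eq:jensen} and~\ref{eq:ab}.

\paragraph{Case (c).}
It remains to control the truncation. Put
\[
t=\int_{|u|>L}\big(1+w_h(u)\big)(1+|u|)^2\,\pi_z(du),\qquad V=M-M_z^P=\int\big(1-\chi(u/L)\big)(w_h-1)\,d\pi_z .
\]
Then $|V|\le t$ and $|\nabla_hV|\le2t$. Also $|a|,|b|\le C/r$ by Eq.~\ref{eq:W}. We claim that
\begin{equation}\label{eq:trunc}
M|a-s|^2\le C|a-b|^2+Cr^{-2}t .
\end{equation}
If $t\le c_0/2$, then $c_0/2\le M\le C$. The identity $M(s-b)=\nabla_hV-bV$ gives $|s-b|\le Ct/r$, and the claim follows. If $t>c_0/2$, then $M\le Ct$, so $M|a|^2\le Cr^{-2}t$. Moreover, by Cauchy--Schwarz,
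\[
M|s|^2\le\int|\nabla\psi(u+h)|^2\,w_h(u)\,\pi_z(du)\le C(r^{-2}+t)\le Cr^{-2}t ,
\]
and the claim follows again. By Eq.~\ref{eq:resid} and $r^{-2}\le L^2$, for every $|h|\le1$,
\[
r^{-2}\int t\,m(z)\,dz\le L^2\int_{|u|>L}\big(q(u)+q(u+h)\big)(1+|u|)^2du\le Ce^{-L^\beta/2}.
\]
Since $r^{\beta-2}=L^{(\beta-1)(2-\beta)}$, Eqs.~\ref{eq:jensen}--\ref{eq:trunc} give the boxed bound in (c). The stated choice of $L$ gives the upper bound on $\Omega_*$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}: Lower Bounds}\label{app:lower}

In each case we apply Eq.~\ref{eq:lecam} to two priors and a single model, the exact posterior $P^0$ of $p_0$.

\paragraph{Case (a).}
This argument works for every $\beta\in(0,2]$. For $0\le t\le\frac14$, let $p_t=(\frac12+t)\delta_0+(\frac12-t)\delta_{e_1}$, and let $\theta_t(y)$ be the posterior mass of $0$. The log-odds of $\theta_t$ and $\theta_0$ differ by $\log\frac{1+2t}{1-2t}\asymp t$. Hence $|\theta_t-\theta_0|\le Ct$ everywhere, and $|\theta_t-\theta_0|\ge ct$ on $B_1$. It follows that $R_{p_t}(P^0)=\int(\theta_t-\theta_0)^2m_t\le Ct^2$. The two scores differ by $(\theta_0-\theta_t)(\nabla\psi-\nabla\psi(\cdot-e_1))$, so $\Omega_*(Ct^2)\ge ct^2$.

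\paragraph{Case (b).}
Let $p_0=\delta_0$ and $p_1=\delta_\ell$ with $\ell=\eps^{1/\beta}$. Then $R_{p_1}(P^0)=\eps$, and Eq.~\ref{eq:shift} gives $\Omega_*(\eps)\ge c\,\ell^{2\beta-1}=c\,\eps^{2-1/\beta}$.

\paragraph{Case (c).}
The two priors will differ only on a small cluster near the origin. Heavy distant atoms will hide that cluster from all observations outside a small ball.

Fix $\eta\in(0,\beta-1)$ and an integer $k\ge2/\eta$. Constants may now depend on $\eta$ and $k$, and $L$ is large. Let $r=L^{1-\beta}$ and $\varrho=rL^\eta$, so that $r\ll\varrho\ll1$. Define
\[
\alpha=2^{-k}\sum_{j=0}^k\binom kj\delta_{jre_1},\qquad
\xi=2^{-k-1}\sum_{j=0}^k(-1)^j\binom kj\delta_{jre_1},\qquad
\sigma=e^{L^\beta-L^\eta}\sum_{i=1}^d(\delta_{Le_i}+\delta_{-Le_i}).
\]
With $N=1+\sigma(\R^d)$, the priors are $p_0=(\alpha+\sigma)/N$ and $p_1=(\alpha+\xi+\sigma)/N$. Let $v,g,f$ be the convolutions of $e^{-\psi}$ with $\alpha,\xi,\sigma$, and let $n=v+f$. Then $m_0=n/(NZ)$ and $m_1=(n+g)/(NZ)$. Since $|g|\le v/2$, we have $m_0\asymp m_1$.

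\emph{Step 1: the distant atoms.} For $|x|=L$, convexity gives $|y-x|^\beta\ge L^\beta-\beta|y|/r$. Hence
\begin{equation}\label{eq:fin}
f\le2d\,e^{-L^\eta/2}\quad\text{on }B_{\varrho/4}.
\end{equation}
For any $y$, some atom $x$ of $\sigma$ has $x\cdot y\ge L|y|/\sqrt d$. Concavity and subadditivity of $t\mapsto t^{\beta/2}$ give
\[
|y-x|^\beta\le(L^2+|y|^2)^{\beta/2}-\frac{\beta}{\sqrt d}\,L|y|\,(L^2+|y|^2)^{\beta/2-1}\le L^\beta+|y|^\beta-c_1\frac{\min(|y|,1)}r .
\]
For the last step, treat $|y|\le L$ and $|y|>L$ separately. With $K=\max(1,2/c_1)$, and once $K\varrho\le1$,
\begin{equation}\label{eq:fout}
f\ge e^{L^\eta}e^{-\psi}\quad\text{outside }B_{K\varrho}.
\end{equation}

\emph{Step 2: the regret.} By Bayes' rule, with $n$ and $g$ evaluated at $y$,
\[
(n+g)\,(P^1_y-P^0_y)=\int e^{-\psi(y-x)}(\delta_x-\delta_0)\,\xi(dx)-g\int(\delta_x-\delta_0)\,P_y^0(dx).
\]
The law $P_y^0$ gives mass $f/n$ to the distant atoms. By the triangle inequality for $D^{1/2}$, the right side has seminorm at most $C(r^{\beta/2}v+L^{\beta/2}|g|f/n)$. Therefore
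\[
R_{p_1}(P^0)\le\frac CN\int\Big(r^\beta\,\frac{v^2}n+L^\beta\,\frac{g^2f^2}{n^3}\Big)dy .
\]
Outside $B_{K\varrho}$, Eq.~\ref{eq:fout} bounds the integrand by $2L^\beta e^{-L^\eta}v^2e^\psi$. We have $\int v^2e^\psi\le C$, because $v(y)\le e^{-(|y|-1)_+^\beta}$ once $kr\le1$. So this region contributes at most $Cr^\beta\varrho^d$ to the integral.

Inside $B_{K\varrho}$ we have $c\le v\le1$. The first term is then at most $r^\beta$, and the second is at most $CL^\beta\min(f^2,g^2)$. On $B_{\varrho/4}$, Eq.~\ref{eq:fin} gives $L^\beta f^2\le Cr^\beta$. On the remaining annulus, $g$ is a multiple of a $k$-th difference of $e^{-\psi}$ with step $r$, taken at distance at least $\varrho/8$ from the origin. So $|g|\le C(r/\varrho)^k\le CL^{-2}$ there, and $L^\beta g^2\le CL^{\beta-4}\le Cr^\beta$. We conclude that
\[
R_{p_1}(P^0)\le\eps_L:=C_1r^\beta\varrho^d/N .
\]

\emph{Step 3: the scores.} We have $s_1-s_0=(\nabla g-g\nabla n/n)/(n+g)$. On $B_r$, Eq.~\ref{eq:fin} and $|\nabla f|\le Cf/r$ give $n\asymp1$ and $|\nabla n|\le C$. Also $|g|\le Cr^\beta$ there, because $\xi$ has mass zero. Uniformly over $t\in B_1$,
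\[
\nabla g(rt)=-r^{\beta-1}\big(\nabla J(t)+O(r^\beta)\big),\qquad J(t)=2^{-k-1}\sum_{j=0}^k(-1)^j\binom kj|t-je_1|^\beta .
\]
The function $J$ does not depend on $L$. It is not constant on $B_1$, since exactly one of its terms fails to be smooth at $0$. Hence
\begin{equation}\label{eq:sep}
\int_{B_r}|s_1-s_0|^2\min(m_0,m_1)\ge c\,\frac{r^{d+2\beta-2}}N\ge c\,\eps_L\,L^{(\beta-1)(2-\beta)-d\eta}.
\end{equation}
Finally, $\eps_L$ is continuous in $L$, and $\log(1/\eps_L)\sim L^\beta$. So every small $\eps$ equals $\eps_L$ for some large $L$, and Eq.~\ref{eq:lecam} gives $\Omega_*(\eps)\ge c\,\eps\log^{\gamma-d\eta/\beta}(1/\eps)$. As $\eta$ can be taken arbitrarily small, the claim follows. \qed

\subsection{Proofs of Section~\ref{sec:apps}}\label{app:apps}

\paragraph{Proof of Corollary~\ref{cor:highdim}.}
The variable $|U|^\beta$ has the Gamma law with shape $k=d/\beta>d/2$ and scale one. Let $\ell=(k/2)^{1/\beta}$. Markov's inequality gives
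\[
\Pr(|U|\le\ell)\le e^{k/2}\,\EE e^{-|U|^\beta}=e^{k/2}2^{-k}\le e^{-d/11}.
\]
Hence $I(q)=\beta^2\,\EE|U|^{2\beta-2}\ge(1-e^{-1/11})\,\ell^{2\beta-2}$. Take $T=4\ell^{-2}\log(1/\theta)$ in Eq.~\ref{eq:plug}. Then $\EE e^{-T|U|^2/4}\le\theta+e^{-d/11}$ and $T^{1-\beta}\le C_\beta\ell^{2\beta-2}$. Since $d=2\beta\ell^\beta$, we also have $T^{1-\beta/2}\theta d\le C_\beta\ell^{2\beta-2}\,\theta\log^{1-\beta/2}(1/\theta)$. Divide by $I(q)$. \qed

\paragraph{Proof of Corollary~\ref{cor:mismatch}.}
For $\beta=2$, apply Thm.~\ref{thm:general}(a) with $Q=P'$, for which $s_Q=s_{m'}$. For $2-d\le\beta\le1$, Eq.~\ref{eq:two} applied to $p'$ gives $\tilde s_{P'}=s_{m'}$, and Thm.~\ref{thm:main}(a) applies.

Two ranges remain. If $d=1$ and $\beta<1$, take $p=\delta_\ell$ and $p'=\delta_0$. The regret is $\ell^\beta$, while the divergence is at least $c\,\ell^{2\beta-1}$ by Eq.~\ref{eq:shift}. Their ratio is unbounded as $\ell\to0$. If $1<\beta<2$, take $p=p_1$ and $p'=p_0$ as in Eq.~\ref{eq:sep}, with $d\eta<(\beta-1)(2-\beta)$, and let $L\to\infty$. \qed

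\end{document}
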